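# Single-call projection algorithms for strongly pseudo-monotone variational inequalities: a golden ratio rate, and the optimal rate in the differentiable case

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Chu proved that a projection contraction algorithm based on the golden ratio converges weakly for solvable variational inequalities whose operator is pseudo-monotone, sequentially weakly continuous and $L$-Lipschitz continuous on a real Hilbert space. The convergence is R-linear when the operator is $\eta$-strongly pseudo-monotone. We improve the linear rate by two algorithms, both of which retain the weak convergence. Let $\kappa=L/\eta$ and $\phi=\frac{\sqrt5+1}{2}$. The first algorithm needs no further hypothesis and uses neither $\eta$ nor $L$. For every $c<2\phi^{-5/2}=0.6005\ldots$, its parameters can be fixed so that its asymptotic convergence factor per operator evaluation is at most $1-c/\kappa$ for all large $\kappa$. The best constant we know in the literature for a general feasible set is $1/2$. The second algorithm uses the constants $\eta<L$ and stores the trajectory. If the operator is also Fréchet differentiable at the solution, its factor is at most an explicit number $\rho(\kappa)=1-\frac{4}{3\sqrt3\,\kappa}+O(\kappa^{-2})$, for every closed convex feasible set. In infinite dimensions, no deterministic algorithm based on operator evaluations has a smaller worst-case factor.

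**Keywords:** golden ratio; variational inequalities; pseudo-monotone operator; projection algorithms; linear rate; oracle complexity

**Mathematics Subject Classification:** 47H05, 47J20, 47J25, 65K15, 90C60

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $A:H\to H$ a mapping. The variational inequality VI$(A,C)$ asks for $u^*\in C$ such that
$$\langle Au^*,u-u^*\rangle\ge0,\quad\forall u\in C.\tag{1.1}$$
Its solution set $S$ is the fixed point set of $P_C(I-\lambda A)$, for any $\lambda>0$.

Iterating this map can fail even for monotone $A$. Korpelevich [1] obtained convergence with two projections per step, and He's projection and contraction method [2] needs only one. Zhang and Chu [3] combined He's method with the averaging step of Malitsky's golden ratio algorithm [4]:
$$\begin{cases}v_j=\frac{\psi-1}{\psi}w_j+\frac1\psi v_{j-1},\qquad \bar w_j=P_C(v_j-\lambda_jAv_j),\\ d_j=v_j-\bar w_j-\lambda_j(Av_j-A\bar w_j),\\ w_{j+1}=v_j-\gamma\frac{\langle v_j-\bar w_j,d_j\rangle}{\|d_j\|^2}d_j\quad(w_{j+1}=v_j\text{ if }d_j=0),\\ \lambda_{j+1}=\min\left\{\frac{\mu\|v_j-\bar w_j\|}{\|Av_j-A\bar w_j\|},\ \xi_j\lambda_j+\tau_j\right\}.\end{cases}\tag{1.2}$$
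Here and below, a fraction with zero denominator is omitted from a minimum. They proved weak convergence for pseudo-monotone operators and R-linear convergence for strongly pseudo-monotone ones (see Lemma 2.4).

We ask how fast the linear convergence can be. Let $A$ be $\eta$-strongly pseudo-monotone and $L$-Lipschitz continuous, and put $\kappa=L/\eta$. We measure the convergence factor per evaluation of $A$ and write it as $1-c/\kappa+o(1/\kappa)$. The cost of reaching high accuracy is then inversely proportional to $c$. The estimate in the proof of [3, Theorem 3.2], taken at the step-size $\mu/L$, has $c\le1/32$.

Kotsalis, Lan and Li [5, Theorem 2.3] obtained the factor $(1+1/\kappa)^{-1/2}$, hence $c=1/2$, for operator extrapolation:
$$x_{k+1}=P_C\Big(x_k-\tfrac1{2L}Ax_k-\tfrac{1}{2(L+\eta)}(Ax_k-Ax_{k-1})\Big).\tag{1.3}$$
This is the best constant we know in the literature for a general set $C$. For such methods $c$ is limited by the admissible step-size. The bound $1/(2L)$ for the closely related forward-reflected-backward method [6] is sharp for monotone inclusions [7]. Recent extensions of the golden ratio algorithm [8–10] also have a net step $\lambda(\psi-1)/\psi$ of at most $1/(2L)$.

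More is known when $C=H$. Popov's method then admits steps up to $1/(\sqrt3L)$ [11]. For affine equations, and locally for differentiable ones, conformal mapping yields optimal multistep methods [12–14]. Shugart and Altschuler [15] used this theory for strongly monotone affine equations, where the optimal constant is $4/(3\sqrt3)$. We claim no novelty for that value.

Two difficulties arise in passing to (1.1). The projection onto a general convex set cannot be linearized. Moreover, strong pseudo-monotonicity at $u^*$ gives an inequality only on the half-space $\langle Au^*,x-u^*\rangle\ge0$, which extrapolated points may leave. We obtain the following improvements.

- Under the hypotheses of [3], Algorithm 3.1 has $c\ge2\mu/\psi$ for every $\psi>1$ and $0<\mu<\sqrt{(\psi-1)/(\psi+1)}$ (Theorem 3.2). It uses fixed memory and neither $\eta$ nor $L$. The best $\psi$ in this bound is exactly the golden ratio, which gives every $c<2\phi^{-5/2}=0.6005\ldots$.
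- If $\eta<L$ are known and $A$ is also Fréchet differentiable at the solution, Algorithm 4.1 attains, for every $C$, the factor
$$\rho(\kappa)=\frac{\sin\frac{\pi\vartheta}{2\pi-\vartheta}}{\sin\frac{\pi^2}{2\pi-\vartheta}},\qquad\vartheta=\arccos\frac1\kappa\tag{1.4}$$
(Theorem 4.2). In infinite dimensions this is the optimal deterministic worst-case factor for this class, for every $\kappa>1$ (Theorem 5.1).
- Both algorithms use (1.2) as a safeguard and inherit its weak convergence. Under the hypotheses of the two rate theorems, the safeguard is called only finitely often. After that, each step costs one evaluation and one projection.

Several ideas are borrowed. The unscaled recursion of Section 3 reduces, for $C=H$, to the generalized optimistic gradient method [16]. A correction placed after the projection appears in [17]. That pseudo-monotonicity gives monotonicity in directions orthogonal to the operator is classical for derivatives [18]. Safeguards with summable tolerances are used in [19], and the weighted frequency-domain argument of Section 4 is in the spirit of [20].

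Section 2 collects the tools. Sections 3 and 4 treat the two algorithms. Section 5 gives examples showing the limits of further improvement, and Section 6 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $\to$ for norm convergence.

**Definition 2.1.** The mapping $A:H\to H$ is called

(a) *$\eta$-strongly pseudo-monotone*, where $\eta>0$, if $\langle Av,u-v\rangle\ge0$ implies $\langle Au,u-v\rangle\ge\eta\|u-v\|^2$ for all $u,v\in H$;

(b) *pseudo-monotone* if this implication holds with $\eta=0$;

(c) *$L$-Lipschitz continuous* if $\|Au-Av\|\le L\|u-v\|$ for all $u,v\in H$;

(d) *sequentially weakly continuous* if $u_n\rightharpoonup u$ implies $Au_n\rightharpoonup Au$.

**Definition 2.2.** The *convergence factor* of a sequence $u_n\to u^*$ is $R\{u_n\}=\limsup_n\|u_n-u^*\|^{1/n}$. The convergence is *R-linear* if $R\{u_n\}<1$.

**Lemma 2.1.** [21] *The projection $P_C$ is nonexpansive, and $\langle x-P_Cx,P_Cx-u\rangle\ge0$ for all $x\in H$ and $u\in C$.*

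When $A$ is strongly pseudo-monotone and $u^*$ is the unique solution, we put
$$p=Au^*,\qquad \nu=p/\|p\|\ \text{ if }p\ne0,\qquad\nu=0\ \text{ if }p=0.$$

**Lemma 2.2.** *Let $A$ be $\eta$-strongly pseudo-monotone and $L$-Lipschitz continuous, let $u^*\in S$, and let $\lambda>0$.*

*(i) If $y=P_C(x-\lambda Ax-v)$, then $\lambda\eta\|y-u^*\|\le(1+\lambda L)\|x-y\|+\|v\|$.*

*(ii) If $\langle p,v\rangle=0$, then $\langle A(u^*+v),v\rangle\ge\eta\|v\|^2$.*

*(iii) If $\hat y=P_C(u^*-\lambda p+h)-u^*$, then $\|\hat y\|\le\|h\|$ and*
$$0\le\lambda\langle p,\hat y\rangle\le\langle h-\hat y,\hat y\rangle\le\|h\|^2.$$

*Proof.* By (1.1), Definition 2.1(a) and Lemma 2.1,
$$\lambda\eta\|y-u^*\|^2\le\lambda\langle Ay,y-u^*\rangle\le\langle x-y-v-\lambda(Ax-Ay),y-u^*\rangle,$$
which gives (i). Part (ii) is a case of Definition 2.1(a). In (iii), the first two displayed inequalities are (1.1) and Lemma 2.1. They give $\|\hat y\|^2\le\langle h,\hat y\rangle$, and the rest follows. □

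**Lemma 2.3.** *For nonzero $a,b\in H$,*
$$\left\|\frac a{\|a\|}-\frac b{\|b\|}\right\|\le\frac{\|a-b\|}{\sqrt{\|a\|\|b\|}}.$$

*Proof.* We have $\|a-b\|^2=(\|a\|-\|b\|)^2+\|a\|\|b\|\,\big\|a/\|a\|-b/\|b\|\big\|^2$. □

**Lemma 2.4.** [3, Theorems 3.1 and 3.2] *Let $A$ be pseudo-monotone, sequentially weakly continuous and Lipschitz continuous, with $S\neq\emptyset$. In (1.2) take $w_1,v_0\in H$, $\psi>1$, $\gamma\in(0,2)$, $\mu\in(0,1)$ and $\lambda_1>0$. Let $\xi_j\ge1$ and $\tau_j>0$ satisfy $\sum(\xi_j-1)<\infty$ and $\sum\tau_j<\infty$. Then $\{w_j\}$ converges weakly to a point of $S$. If $A$ is strongly pseudo-monotone, it converges R-linearly to the unique solution.*

We have omitted the stopping test $v_j=\bar w_j$ of [3]. If it is met, the sequence becomes constant at a solution.

**Lemma 2.5.** [22, Chapter 2] *Let $G$ be analytic and injective on the unit disc, with $G(0)=0$. If its image is starlike with respect to $0$, then $\operatorname{Re}\big(sG'(s)/G(s)\big)>0$ for $|s|<1$.*

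## 3. Single-call projection algorithm based on the golden ratio

**Assumption 3.1.**

(a) $A:H\to H$ is pseudo-monotone, sequentially weakly continuous and $L$-Lipschitz continuous.

(b) $S\ne\emptyset$.

(c) $\{w_j\}$ is a sequence as in Lemma 2.4. Its parameters are independent of those below, and its terms are computed only when requested.

**Algorithm 3.1.** Single-call projection algorithm based on the golden ratio.

**Step 0:** Choose $\psi>1$, $0<\mu<\sqrt{\frac{\psi-1}{\psi+1}}$ and an initial step-size $\lambda>0$. Put $\gamma=2/\psi$ and $j:=1$.

**Step 1:** Start stage $j$ with $x_{-1}=x_0=z_0=w_j$, $\lambda_{-1}=\lambda$ and $k:=0$.

**Step 2:** Evaluate $Ax_k$ and compute
$$\lambda_k=\min\left\{\lambda_{k-1},\ \frac{\mu\|x_k-x_{k-1}\|}{\|Ax_k-Ax_{k-1}\|},\ \frac{\mu\|x_k-z_k\|}{\|Ax_k-Az_k\|}\right\},\tag{3.1}$$
$$\theta_k=\begin{cases}\|Ax_k\|/\|Ax_{k-1}\|,&\|Ax_{k-1}\|>1/(j+k),\\1,&\text{otherwise.}\end{cases}\tag{3.2}$$

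**Step 3:** Compute
$$d_k=\lambda_k(Ax_k-\theta_kAx_{k-1}),\qquad y_k=P_C(x_k-\lambda_kAx_k-\psi d_k),\tag{3.3}$$
and $r_k=\|x_k-y_k\|+\|x_k-x_{k-1}\|$. If $r_k>(j+k)^{-2}$, the step is *rejected*: set $\lambda:=\lambda_k$ and $j\leftarrow j+1$, and go to Step 1.

**Step 4:** Otherwise the step is *accepted*. Compute
$$x_{k+1}=x_k-\gamma(x_k-y_k)+d_k.\tag{3.4}$$
Let $z_{k+1}$ be a point $x_i$, $0\le i\le k$, with the least $r_i$. Set $k\leftarrow k+1$ and go to Step 2.

The output $\{u_n\}$ lists the points $x_k$ visited in Step 2, over all stages and in order.

**Remark 3.1.** The step-sizes are nonincreasing over the whole run, and every fraction in (3.1) is at least $\mu/L$. Hence they have a limit $\lambda_*>0$. If the initial step-size is at least $\mu/L$, then $\lambda_*\ge\mu/L$. This can be ensured without knowing $L$: take $\lambda=\mu\|x-x'\|/\|Ax-Ax'\|$ for any two points with $Ax\ne Ax'$.

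Since $|1-\theta_k|\,\|Ax_{k-1}\|\le\|Ax_k-Ax_{k-1}\|$, we also have
$$\|d_k\|\le2\mu\|x_k-x_{k-1}\|,\qquad\|x_{k+1}-x_k\|\le2r_k.\tag{3.5}$$

**Remark 3.2.** A strongly pseudo-monotone operator need not be monotone near $u^*$. For example, take $H=\mathbb R$, $C=[0,\infty)$ and $Ax=x+1+2\max\{0,1-|x|\}$. The factor $\theta_k$ deals with this. When $p\ne0$, it eventually makes $d_k$ orthogonal to $p$ up to second-order terms, so that Lemma 2.2(ii) can be used.

The analysis rests on an exact identity for the quadratic form
$$E(e,e^-,f^-)=\|e+f^-\|^2-2\|f^-\|^2+(\psi-1)\|e-e^-\|^2.$$

**Lemma 3.1.** *Let $e,e^-,f,f^-,g\in H$. Put $d=f-f^-$, $\hat y=e-f-\psi d-g$ and $e^+=e-\gamma(e-\hat y)+d$. Writing $E=E(e,e^-,f^-)$, we have*
$$E(e^+,e,f)=E-2\gamma\big(\langle f,e\rangle+\langle g,\hat y\rangle\big)-(\psi-1)\|e-e^-\|^2+(\psi+1)\|d\|^2,\tag{3.6}$$
$$E=\|e\|^2+2\langle f^-,e^-\rangle+\psi\|e-e^-\|^2-\|e-e^--f^-\|^2,\tag{3.7}$$
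$$\begin{aligned}\psi E={}&\|\psi e-(\psi-1)e^-+f^-\|^2+(\psi-1)\|e^-\|^2\\&-(\psi+1)\|f^-\|^2+2(\psi-1)\langle f^-,e^-\rangle.\end{aligned}\tag{3.8}$$

*Proof.* Put $b=f+g$ and $z=e+f^-$. Since $\gamma\psi=2$, we have $e^+-e=-\gamma b-d$ and $e^++f=z-\gamma b$. From $\hat y=e-b-\psi d$,
$$\langle f,e\rangle+\langle g,\hat y\rangle=\langle b,z\rangle-\|b\|^2-(\psi-1)\langle b,d\rangle+\psi\langle f,d\rangle.$$
Multiply by $2\gamma$ and add $\|z-\gamma b\|^2-\|z\|^2$. Using $2\langle f,d\rangle=\|f\|^2-\|f^-\|^2+\|d\|^2$ and $2\gamma-\gamma^2=(\psi-1)\gamma^2$, we get
$$\begin{aligned}&\|z-\gamma b\|^2-\|z\|^2+2\gamma\big(\langle f,e\rangle+\langle g,\hat y\rangle\big)\\&\qquad=-(\psi-1)\|\gamma b+d\|^2+(\psi+1)\|d\|^2+2\|f\|^2-2\|f^-\|^2.\end{aligned}$$
This is (3.6). Expanding the squares gives (3.7) and (3.8). □

In Lemmas 3.2–3.4, Assumption 3.1 holds, $A$ is $\eta$-strongly pseudo-monotone, and the initial step-size is at least $\mu/L$. Put
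$$D=\psi-1-(\psi+1)\mu^2>0,\qquad\varepsilon_*=\frac1\psi\min\left\{\frac{4\mu}{\kappa+2\psi\mu},\ D\right\}.\tag{3.9}$$
Within a stage, write
$$e_k=x_k-u^*,\quad\Delta_k=e_k-e_{k-1},\quad t_k=\langle\nu,e_k\rangle,\quad N_k=\|e_k\|^2+\|e_{k-1}\|^2.$$
The letters $K$ and $\delta$ denote positive constants independent of $j$ and $k$, which may change from line to line. The symbol $o(1)$ refers to $n\to\infty$, where $n$ counts all steps. A statement holds at *late* steps if it holds for all large $n$. Each pair $(j,k)$ occurs at most once, so $j+k\to\infty$ as $n\to\infty$.

**Lemma 3.2.** *At every step, $r_k^2\le KN_k$ and $N_k\le Kr_k^2$. At every accepted step, $N_{k+1}\le KN_k$ and $N_k\le K(j+k)^{-4}$.*

*Proof.* We have $y_k=P_C(u^*-\lambda_kp+h)$, where
$$h=e_k-\lambda_k(Ax_k-p)-\psi d_k,\qquad\|h\|^2\le KN_k.\tag{3.10}$$
Lemma 2.2(iii) gives $r_k^2\le KN_k$. Lemma 2.2(i) and (3.5) give $\|y_k-u^*\|\le Kr_k$, and hence $N_k\le Kr_k^2$. The other claims follow from (3.5) and the acceptance test. □

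Define $F=A$ if $p=0$. If $p\ne0$, define $Fx=\|p\|Ax/\|Ax\|$ for $x$ near $u^*$. In both cases $Fu^*=p$, and Lemma 2.3 gives
$$\|Fx-Fx'\|\le(1+o(1))\|Ax-Ax'\|\quad\text{as }x,x'\to u^*.\tag{3.11}$$

**Lemma 3.3.** *(i) For each $0<\alpha<\mu/\kappa$ there is $K_1>0$ such that, for $x$ near $u^*$,*
$$m(x):=\lambda_*\langle Fx-p,x-u^*\rangle+K_1\langle\nu,x-u^*\rangle^2\ge\alpha\|x-u^*\|^2.$$

*(ii) At late accepted steps there is $s_k=\lambda_*+o(1)$ such that*
$$\lambda_kAx_k=s_kFx_k,\qquad d_k=s_k(Fx_k-Fx_{k-1}),\qquad\|d_k\|\le(\mu+o(1))\|\Delta_k\|.$$

*(iii) At late accepted steps, $|t_{k+1}-(1-\gamma)t_k|\le KN_k$.*

*Proof.* (i) Put $e=x-u^*$, $t=\langle\nu,e\rangle$ and $v=e-t\nu$. Then $v\perp p$ and $\|v\|^2=\|e\|^2-t^2$. By Lemma 2.2(ii), as $x\to u^*$,
$$\langle F(u^*+v)-p,v\rangle=\langle F(u^*+v),v\rangle\ge(\eta-o(1))\|v\|^2.$$
Since $F$ is $2L$-Lipschitz near $u^*$, the left side differs from $\langle Fx-p,e\rangle$ by at most $4L|t|\|e\|$. Now use $\lambda_*\eta\ge\mu/\kappa>\alpha$ and Young's inequality.

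(ii) If $p=0$, Lemma 3.2 gives $\|Ax_{k-1}\|\le K(j+k)^{-2}$. Thus $\theta_k=1$ at late accepted steps, and we take $s_k=\lambda_k$. If $p\ne0$, then $\|Ax_{k-1}\|=\|p\|+o(1)$. The first case of (3.2) applies, and we take $s_k=\lambda_k\|Ax_k\|/\|p\|$. The bound on $d_k$ follows from (3.1) and (3.11).

(iii) We may assume $p\ne0$. By (3.4),
$$t_{k+1}-(1-\gamma)t_k=\gamma\langle\nu,y_k-u^*\rangle+\langle\nu,d_k\rangle.$$
The first term lies in $[0,KN_k]$ by Lemma 2.2(iii) and (3.10). Since $\|Fx\|=\|p\|$, we have $2\langle p,Fx-p\rangle=-\|Fx-p\|^2$. Together with (ii), this gives $|\langle\nu,d_k\rangle|\le KN_k$. □

**Lemma 3.4.** *Let $0<\varepsilon<\varepsilon_*$. There are real numbers $W_k$ and constants $K_0,\delta_0>0$ such that, at every late accepted step,*
$$W_k\le K_0N_k,\qquad W_{k+1}\le W_k-\varepsilon\max\{W_k,0\}-\delta_0N_k,\tag{3.12}$$
*and, if $k\ge1$,*
$$W_{k+1}\ge\delta_0N_{k+1}-K_0\min_{0\le i<k}N_i.\tag{3.13}$$

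*Proof.* Put $\beta=\psi\varepsilon$. By (3.9), $\varepsilon<2(\gamma-\beta)\mu/\kappa$ and $\beta<D<\psi-1$. We can therefore choose $0<\alpha<\mu/\kappa$ so that
$$\varepsilon<2(\gamma-\beta)\alpha,\qquad\varepsilon\psi<D,\qquad\varepsilon(1+\beta)<\beta.\tag{3.14}$$
Also,
$$\varepsilon<\min\left\{\frac{\psi-1}{\psi},\frac2{\psi^2}\right\}\le\frac{4(\psi-1)}{\psi^2}=1-(1-\gamma)^2.$$
Choose $\chi$ with $(1-\gamma)^2<\chi<1-\varepsilon$. With $K_1$ and $m$ from Lemma 3.3(i), put $f_k=\lambda_*(Fx_k-p)$ and $m_k=m(x_k)$. Define
$$E_k=E(e_k,e_{k-1},f_{k-1}),\qquad V_k=E_k+2\beta m_{k-1},$$
$$T_k=\frac{6K_1}{1-\varepsilon-\chi}\,t_k^2+2K_1t_{k-1}^2,\qquad W_k=V_k+T_k.$$
By (3.11), $W_k\le KN_k$.

Apply (3.6) with $e=e_k$, $e^-=e_{k-1}$, $f=s_k(Fx_k-p)$ and $f^-=s_k(Fx_{k-1}-p)$, choosing $g$ so that $\hat y=y_k-u^*$. By Lemma 3.3(ii), $d=d_k$, $e^+=e_{k+1}$ and
$$y_k=P_C\big(u^*-s_kp+(e-f-\psi d)\big).$$
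Hence $\langle g,\hat y\rangle\ge0$ by Lemma 2.2(iii). Replacing $s_k$ by $\lambda_*$ in the two values of $E$ and in $\langle f,e\rangle$ causes an error $o(1)N_k$, by Lemma 3.2. Therefore
$$E_{k+1}\le E_k-2\gamma m_k+2\gamma K_1t_k^2-D\|\Delta_k\|^2+o(1)N_k.$$
By (3.7) and $m_{k-1}\ge0$,
$$U_k:=\|e_k\|^2+2(1+\beta)m_{k-1}+\psi\|\Delta_k\|^2\ge\max\{V_k,0\}.$$
Using $m_k\ge\alpha\|e_k\|^2$, $\gamma<2$ and (3.14), we obtain at late accepted steps
$$\begin{aligned}V_k-V_{k+1}&\ge2(\gamma-\beta)m_k+2\beta m_{k-1}+D\|\Delta_k\|^2-4K_1t_k^2-o(1)N_k\\&\ge\varepsilon U_k+\delta N_k-4K_1t_k^2.\end{aligned}\tag{3.15}$$
Lemma 3.3(iii) and Young's inequality give $t_{k+1}^2\le\chi t_k^2+KN_k^2$. Thus
$$T_k-T_{k+1}\ge\varepsilon T_k+4K_1t_k^2-KN_k^2.\tag{3.16}$$
Since $N_k=o(1)$ and $U_k+T_k\ge\max\{W_k,0\}$, adding (3.15) and (3.16) proves (3.12).

For (3.13), identity (3.8) and $m_k\ge0$ yield
$$\psi W_{k+1}\ge\|\psi e_{k+1}-(\psi-1)e_k+f_k\|^2+(\psi-1)\|e_k\|^2-(\psi+1)\|f_k\|^2.$$
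The last fraction in (3.1) gives $\lambda_*\|Ax_k-Az_k\|\le\mu\|x_k-z_k\|$. By (3.11),
$$\|f_k\|\le(\mu+o(1))\|e_k\|+K\|z_k-u^*\|.$$
Young's inequality now gives
$$\psi W_{k+1}\ge\|\psi e_{k+1}-(\psi-1)e_k+f_k\|^2+\tfrac D2\|e_k\|^2-K\|z_k-u^*\|^2.$$
As $\|f_k\|\le K\|e_k\|$, the sum of the first two terms is at least $\delta N_{k+1}$. Finally, the choice of $z_k$ and Lemma 3.2 give
$$\|z_k-u^*\|^2\le K\min_{0\le i<k}r_i^2\le K\min_{0\le i<k}N_i.$$
This proves (3.13). □

**Theorem 3.1.** *Under Assumption 3.1, the sequence $\{u_n\}$ of Algorithm 3.1 converges weakly to a point of $S$.*

*Proof.* By (3.5), accepted steps satisfy $\|x_{k+1}-x_k\|\le2(j+k)^{-2}$. All points of stage $j$ therefore lie within $4/j$ of $w_j$. If there are infinitely many stages, the claim follows from Lemma 2.4.

Otherwise the last stage is a Cauchy sequence, say $x_k\to\bar x$. Then $y_k\to\bar x$ and $d_k\to0$. Passing to the limit in (3.3) gives $\bar x=P_C(\bar x-\lambda_*A\bar x)$, so $\bar x\in S$. □

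**Theorem 3.2.** *Let Assumption 3.1 hold, let $A$ be $\eta$-strongly pseudo-monotone, and let the initial step-size be at least $\mu/L$. Then Algorithm 3.1 has finitely many stages, so $u_n$ costs $n+O(1)$ evaluations of $A$ and $n+O(1)$ projections. Moreover, $u_n\to u^*$ and*
$$R\{u_n\}^2\le1-\frac1\psi\min\left\{\frac{4\mu}{\kappa+2\psi\mu},\ \psi-1-(\psi+1)\mu^2\right\}.\tag{3.17}$$

*Proof.* Fix $0<\varepsilon<\varepsilon_*$. Suppose that steps $k_0,\dots,k-1$ of a stage are late and accepted. We claim that
$$N_k\le K(1-\varepsilon)^{k-k_0}N_{k_0}.\tag{3.18}$$
Fix an integer $T\ge K_0/\delta_0$. If $k-k_0\le T$, the claim follows from $N_{i+1}\le KN_i$. Otherwise put $l=k-T-1\ge k_0$. By (3.13) and (3.12),
$$\delta_0N_k\le W_k+K_0\min_{0\le i\le k-2}N_i\le W_l-\delta_0\sum_{i=l}^{k-2}N_i+K_0\min_{0\le i\le k-2}N_i\le W_l,$$
because the sum has $T$ terms. Also, (3.12) gives $\max\{W_{i+1},0\}\le(1-\varepsilon)\max\{W_i,0\}$. Hence $W_l\le K_0(1-\varepsilon)^{l-k_0}N_{k_0}$, and (3.18) follows.

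Suppose there are infinitely many stages. For large $j$, all steps of stage $j$ are late. By Lemma 2.4, $N_0=2\|w_j-u^*\|^2\le Kq^j$ for some $q<1$. At the rejected step $k$ of this stage, Lemma 3.2 and (3.18) give
$$(j+k)^{-4}<r_k^2\le Kq^j(1-\varepsilon)^k\le K\max\{q,1-\varepsilon\}^{j+k}.$$
This is impossible for large $j$.

Thus there is a last stage. Applying (3.18) in it gives $R\{u_n\}^2\le1-\varepsilon$. Let $\varepsilon\uparrow\varepsilon_*$. □

**Remark 3.3.** For fixed $\psi$ and $\mu$, (3.17) gives
$$R\{u_n\}\le1-\frac{2\mu}{\psi\kappa}+O(\kappa^{-2}).$$
The supremum of $2\mu/\psi$ over admissible $\mu$ is $\frac2\psi\sqrt{\frac{\psi-1}{\psi+1}}$. Its logarithmic derivative is $\frac1{\psi^2-1}-\frac1\psi$, so it is largest when $\psi^2=\psi+1$, that is, at $\psi=\phi$. The maximum is $2\phi^{-5/2}$.

Given $0<c<2\phi^{-5/2}$, take $\psi=\phi$ and $c\phi/2<\mu<\phi^{-3/2}$. Then $R\{u_n\}\le1-c/\kappa$ for all large $\kappa$. With $\psi=\phi$ and $\mu=0.42$, the bound (3.17) already improves on the factor $(1+1/\kappa)^{-1/2}$ for every $\kappa\ge10$.

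## 4. Extrapolation projection algorithm with the optimal factor in the differentiable case

Like (1.2), the next algorithm combines the entire trajectory. Its weights come from a conformal map.

Fix $0<\eta<L$ and let
$$\Omega=\{\zeta\in\mathbb C:|\zeta|\le L,\ \operatorname{Re}\zeta\ge\eta\}.$$
Let $\Phi(s)=\sum_{l\ge-1}b_ls^l$, with $b_{-1}<0$, be the conformal map of the unit disc onto the complement of $\Omega$ in the Riemann sphere. By symmetry the $b_l$ are real, and $\Phi$ maps $(0,1)$ increasingly onto $(-\infty,\eta)$. Define $\rho\in(0,1)$, $\lambda>0$ and $a_l$ by
$$\Phi(\rho)=0,\qquad\lambda=\frac1{\rho\,\Phi'(\rho)},\qquad a_l=\lambda b_l\rho^l.$$
Then
$$\sum_{l\ge-1}a_l=0,\qquad\sum_{l\ge-1}la_l=1,\qquad\sum_{l\ge0}(l+1)|a_l|\tau^{-l}<\infty\quad\text{for all }\tau>\rho.\tag{4.1}$$

**Algorithm 4.1.** Extrapolation projection algorithm with conformal weights.

**Step 0:** Choose $0<\eta<L$, take $\lambda$ and $a_l$ as above, and set $j:=1$.

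**Step 1:** Start stage $j$ with $x_l=w_j$ for all $l\le0$, and $k:=0$.

**Step 2:** Compute
$$v_k=\sum_{l\ge0}(l+1)a_lx_{k-l},\qquad y_k=P_C(v_k-\lambda Ax_k).\tag{4.2}$$

**Step 3:** Compute $x_{k+1}=|a_{-1}|^{-1}\big(y_k-\sum_{l\ge1}la_lx_{k-l}\big)$, so that
$$y_k=\sum_{l\ge-1}la_lx_{k-l}.\tag{4.3}$$

**Step 4:** If $\|x_{k+1}-x_k\|\le(j+k)^{-2}$, set $k\leftarrow k+1$ and go to Step 2. Otherwise set $j\leftarrow j+1$ and go to Step 1.

Again $\{u_n\}$ lists the points $x_k$ visited in Step 2. Since $x_l$ is constant for $l\le0$, the identities in (4.1) reduce each series to a finite sum.

**Remark 4.1.** For $C=H$ the recursion is $\sum_la_lx_{k-l}=\lambda Ax_k$, a multistep method of the classical type [12, 13]. Our choice is to impose the constraint on the combination (4.3), whose weights come from $s\Phi'(s)$. Lemma 4.2 shows that this costs nothing in the rate. The positivity behind it also underlies Beckermann's estimate for Faber polynomials [14].

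**Lemma 4.1.** *The number $\rho$ equals $\rho(\kappa)$ in (1.4), and $\rho(\kappa)=1-\frac4{3\sqrt3\,\kappa}+O(\kappa^{-2})$.*

*Proof.* By scaling, let $L=1$, so that the corners of $\Omega$ are $e^{\pm\mathrm i\vartheta}$. The map
$$\zeta\mapsto-\frac{\zeta-e^{-\mathrm i\vartheta}}{\zeta-e^{\mathrm i\vartheta}}$$
sends the complement of $\Omega$ onto the sector $0<\arg<2\pi-\vartheta$. It sends $0$ to $e^{\mathrm i(\pi-2\vartheta)}$ and $\infty$ to $e^{\mathrm i\pi}$. The power $\omega=\pi/(2\pi-\vartheta)$ maps the sector onto the upper half-plane. Mapping this half-plane onto the disc, with $e^{\mathrm i\omega\pi}$ going to $0$, we find
$$\rho=\left|\frac{e^{\mathrm i\omega(\pi-2\vartheta)}-e^{\mathrm i\omega\pi}}{e^{\mathrm i\omega(\pi-2\vartheta)}-e^{-\mathrm i\omega\pi}}\right|=\frac{\sin(\omega\vartheta)}{\sin(\omega(\pi-\vartheta))}=\frac{\sin(\omega\vartheta)}{\sin(\omega\pi)}.$$
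The expansion follows from $\omega\vartheta=\frac\pi3-\frac8{9\kappa}+O(\kappa^{-2})$ and $\omega\pi=\frac{2\pi}3-\frac4{9\kappa}+O(\kappa^{-2})$. □

For $\tau\in(\rho,1)$ and a sequence $\xi$, put $|\xi|_m^2=\sum_{k=0}^m\tau^{-2k}\|\xi_k\|^2$.

**Lemma 4.2.** *Let $B$ be linear, with $\|B\|\le L$ and $\langle Bv,v\rangle\ge\eta\|v\|^2$ for all $v\in H$. Let $e_k\in H$ for $k\le m+1$, with $\|e_k\|\le M$ for $k\le0$. For $0\le k\le m$ put*
$$\hat y_k=\sum_{l\ge-1}la_le_{k-l},\qquad q_k=\sum_{l\ge-1}a_le_{k-l}-\lambda Be_k.$$
*Then, with $K,\delta>0$ depending only on $\tau$, $\eta$ and $L$,*
$$|e|_{m+1}\le K(|\hat y|_m+M),\tag{4.4}$$
$$\sum_{k=0}^m\tau^{-2k}\langle q_k,\hat y_k\rangle\le-\delta|\hat y|_m^2+KM^2.\tag{4.5}$$

*Proof.* First let $M=0$. Set $e_k=0$ for $k>m+1$, and define $\hat y_k$ and $q_k$ for all $k\ge0$ by the same formulas. Use generating series in $z$, with values in the complexification of $H$, and put $s=\rho z$. The definitions read
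$$\hat y(z)=\lambda s\Phi'(s)e(z),\qquad q(z)=\lambda(\Phi(s)I-B)e(z).$$
Hence
$$e(z)=\frac{\hat y(z)}{\lambda s\Phi'(s)},\qquad q(z)=-Z(s)\hat y(z),\qquad Z(s)=\frac{B-\Phi(s)I}{s\Phi'(s)}.\tag{4.6}$$
Both multipliers are analytic for $|s|<1$, and the first vanishes at $s=0$.

For a complex unit vector $v$, the number $\zeta=\langle Bv,v\rangle$ lies in $\Omega$. The function $G(s)=1/(\zeta-\Phi(s))$ is analytic and injective, and $G(0)=0$. Its image is starlike with respect to $0$, because a ray from $\zeta$ that has left the convex set $\Omega$ does not return to it. By Lemma 2.5,
$$\operatorname{Re}\langle Z(s)v,v\rangle=\operatorname{Re}\frac{\zeta-\Phi(s)}{s\Phi'(s)}=\operatorname{Re}\frac{G(s)}{sG'(s)}>0.$$
By compactness, the middle expression is at least some $\delta>0$ for all $\zeta\in\Omega$ and $|s|=\rho/\tau$.

In (4.6), the coefficients $e_0,\dots,e_{m+1}$ and $q_0,\dots,q_m$ depend only on $\hat y_0,\dots,\hat y_m$. We may therefore truncate $\hat y(z)$ after degree $m$. Parseval's identity on $|z|=1/\tau$ gives
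$$|e|_{m+1}+|q|_m\le K|\hat y|_m,\qquad\sum_{k=0}^m\tau^{-2k}\langle q_k,\hat y_k\rangle\le-\delta|\hat y|_m^2.\tag{4.7}$$

For general $M$, split $e$ into its parts with indices $k\ge1$ and $k\le0$. Fix $\tau_1\in(\rho,\tau)$. By (4.1), the second part contributes at most $KM\tau_1^k$ in norm to $\hat y_k$ and to $q_k$. These contributions have $|\cdot|_m$-norm at most $KM$. Apply (4.7) to the first part. The Cauchy–Schwarz and Young inequalities then give (4.4) and (4.5). □

**Theorem 4.1.** *Under Assumption 3.1, and for any choice of the two parameters in Step 0, the sequence $\{u_n\}$ of Algorithm 4.1 converges weakly to a point of $S$.*

*Proof.* All points visited in stage $j$ lie within $2/j$ of $w_j$. If there are infinitely many stages, use Lemma 2.4. Otherwise $x_k\to\bar x$ in the last stage. By (4.1)–(4.3) and dominated convergence, $v_k\to\bar x$ and $y_k\to\bar x$. Thus $\bar x=P_C(\bar x-\lambda A\bar x)$. □

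**Theorem 4.2.** *Let Assumption 3.1 hold. Let $A$ be $\eta$-strongly pseudo-monotone and $L$-Lipschitz continuous, with the constants $\eta<L$ used in Step 0. Suppose that $A$ is Fréchet differentiable at the solution $u^*$. Then Algorithm 4.1 has finitely many stages, so $u_n$ costs $n+O(1)$ evaluations and $n+O(1)$ projections. Moreover, $u_n\to u^*$ and*
$$R\{u_n\}\le\rho(\kappa).$$

*Proof.* Let $J$ be the derivative of $A$ at $u^*$. Then $\|J\|\le L$, and Lemma 2.2(ii) gives $\langle Jv,v\rangle\ge\eta\|v\|^2$ for $v\perp\nu$. Let $Q$ be the orthogonal projection onto $\nu^\perp$, and put
$$B=QJQ+\eta(I-Q).$$
This operator satisfies the hypotheses of Lemma 4.2. Since $Q(J-B)Q=0$,
$$|\langle(J-B)e,y\rangle|\le K\big(|\langle\nu,e\rangle|\,\|y\|+\|e\|\,|\langle\nu,y\rangle|\big),\quad\forall e,y\in H.\tag{4.8}$$

Put $e_k=x_k-u^*$. By (4.1)–(4.3), the sequences of Lemma 4.2 are $\hat y_k=y_k-u^*$ and $q_k=v_k-y_k-\lambda Be_k$. Define
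$$t_k=\langle\nu,e_k\rangle,\qquad\sigma_k=\langle\nu,\hat y_k\rangle,\qquad h_k=v_k-u^*-\lambda(Ax_k-p).$$
Then $y_k=P_C(u^*-\lambda p+h_k)$, and Lemma 2.2(iii) gives
$$\langle h_k-\hat y_k,\hat y_k\rangle\ge0,\qquad|\sigma_k|\le K\|h_k\|^2.\tag{4.9}$$

By Lemma 2.4, $w_j\to u^*$. In both cases of the proof of Theorem 4.1, it follows that $e_k\to0$ and $h_k\to0$ as $n\to\infty$. Fix $\tau\in(\rho,1)$ and $\epsilon\in(0,1)$. At late steps,
$$\|h_k\|\le\epsilon,\qquad\|Ax_k-p-Je_k\|\le\epsilon\|e_k\|.$$
Since $q_k=h_k-\hat y_k+\lambda(Ax_k-p-Be_k)$, inequalities (4.8) and (4.9) yield
$$-\langle q_k,\hat y_k\rangle\le K\big(\epsilon\|e_k\|\|\hat y_k\|+|t_k|\|\hat y_k\|+\|e_k\||\sigma_k|\big).\tag{4.10}$$
The constants here and below do not depend on $\epsilon$.

Consider consecutive late steps of one stage, renumbered $0,\dots,m$. The last of them may fail the test in Step 4. Put $M=\sup_{k\le0}\|e_k\|$ and $Y=|\hat y|_m$. By (4.4), (4.1) and Young's convolution inequality,
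$$|e|_{m+1}+|h|_m\le K(Y+M).$$
By (4.9), $|\sigma|_m\le K\epsilon(Y+M)$. Applying (4.4) to the sequence $t_k\nu$ then gives $|t|_m\le K(\epsilon Y+M)$.

Multiply (4.10) by $\tau^{-2k}$, sum over $k$, and use (4.5). We obtain
$$\delta Y^2\le K(\epsilon Y^2+MY+M^2).$$
Choose $\epsilon$ with $K\epsilon\le\delta/2$. Then $Y\le KM$, and so
$$\|e_k\|\le KM\tau^k,\qquad0\le k\le m+1.\tag{4.11}$$

Suppose there are infinitely many stages. For large $j$, (4.11) applies to the whole of stage $j$, with $M=\|w_j-u^*\|\le Kq^j$ for some $q<1$. At its last step $m$ we would have $(j+m)^{-2}<Kq^j\tau^m$, which is impossible for large $j$.

Hence there is a last stage, and (4.11) gives $R\{u_n\}\le\tau$. Let $\tau\downarrow\rho$ and use Lemma 4.1. □

## 5. Examples

The examples in this section are analytic. The first shows that Theorem 4.2 is sharp. Lower bounds of this kind are classical for polynomial methods [12, 15], and the adaptive choice of basis is the standard resisting oracle argument (see [23]). We include a proof covering all deterministic algorithms.

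**Example 5.1.** Let $T$ be the Toeplitz matrix with entries $T_{il}=b_{l-i}$ for $i,l\ge1$, where $b_l=0$ for $l<-1$. Since $\partial\Omega$ is a Jordan curve, $\Phi$ extends continuously to the unit circle, with values in $\Omega$. By Parseval's identity, $\|T\|\le L$ and $\langle T\xi,\xi\rangle\ge\eta\|\xi\|^2$ on $\ell^2$. For $\xi^*=(\rho^l)_{l\ge1}$, the equation $\Phi(\rho)=0$ gives
$$T\xi^*=(-b_{-1},0,0,\dots).$$
Given an orthonormal sequence $\{g_l\}$ in $H$, define $U\xi=\sum_l\xi_lg_l$ and
$$Ax=UTU^*x+\eta(I-UU^*)x+b_{-1}g_1,\qquad C=H.\tag{5.1}$$
This operator is affine, $L$-Lipschitz continuous and $\eta$-strongly monotone. The solution is $u^*=\sum_l\rho^lg_l$. Thus the problem satisfies all hypotheses of Theorem 4.2.

**Theorem 5.1.** *Let $H$ be infinite-dimensional and $0<\eta<L$. Consider a deterministic algorithm that accesses $A$ only through its values, and let $x_n$ be its output after $n$ evaluations. There is a problem of the form (5.1) such that*
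$$\|x_n-u^*\|\ge\rho(\kappa)^n\|u^*\|,\quad\forall n\ge0.$$

*Proof.* When the algorithm makes its $n$th query, choose a unit vector $g_n$ orthogonal to $g_1,\dots,g_{n-1}$ and to all queries and outputs so far, including the current query. The $n$th query is then orthogonal to every $g_l$ with $l\ge n$. Since $T_{il}=0$ for $i>l+1$, the value of (5.1) at that query depends only on $g_1,\dots,g_n$. All answers are therefore consistent with one operator.

The output $x_n$ is orthogonal to $g_l$ for $l>n$. Hence
$$\|x_n-u^*\|^2\ge\sum_{l>n}\rho^{2l}=\rho^{2n}\|u^*\|^2.\qquad\square$$

**Example 5.2.** The threshold for $\mu$ in Algorithm 3.1 is a true stability limit of its recursion. Take $H=C=\mathbb R^2\cong\mathbb C$, $Ax=\mathrm ix$, $\lambda_k=\mu$ and $\theta_k=1$. Then (3.3)–(3.4) is a linear recursion with characteristic polynomial $z^2+az+b$, where
$$a=-1+\mathrm i\mu(1+\gamma),\qquad b=-\mathrm i\mu.$$
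As in [10, Example 2.5], we use the Schur–Cohn inequality: if both roots lie in the closed unit disc, then $|a-\bar ab|\le1-|b|^2$. Here
$$|a-\bar ab|^2-(1-|b|^2)^2=\mu^2\gamma(2+\gamma)\Big(\mu^2-\frac{\psi-1}{\psi+1}\Big).$$
If $\mu^2>\frac{\psi-1}{\psi+1}$, one root lies outside the closed disc, and the recursion has unbounded solutions. By continuity of the roots, the same holds for the strongly monotone operator $Ax=(\eta+\mathrm i\sqrt{1-\eta^2})x$ with small $\eta>0$.

**Table 1.** The constant $c$ in the factor $1-c/\kappa+o(1/\kappa)$ per evaluation, for strongly pseudo-monotone Lipschitz operators and a general set $C$.

| Method | Constant $c$ | Uses $\eta$ and $L$ | Further hypothesis |
|---|---|---|---|
| (1.2), estimate of [3] at step-size $\mu/L$ | at most $1/32$ | no | none |
| (1.3), from [5] | $1/2$ | yes | none |
| Algorithm 3.1 with $\psi=\phi$ | any value below $0.6005\ldots$ | no | none |
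| Algorithm 4.1 | $0.7698\ldots$ | yes | $A$ differentiable at $u^*$ |
| Any deterministic method, worst case | at most $0.7698\ldots$ | allowed | $\dim H=\infty$ |

## 6. Conclusions

We have strengthened the linear convergence theorem of Zhang and Chu while keeping their weak convergence theorem under the same hypotheses. With no further assumption on the operator, the constant in the linear rate can be brought arbitrarily close to $2\phi^{-5/2}$. If $\eta<L$ are known and the operator is Fréchet differentiable at the solution, the optimal deterministic factor in infinite dimensions is exactly $\rho(\kappa)$. In that case, neither a convex constraint nor the passage from strong monotonicity to strong pseudo-monotonicity worsens the factor attainable for affine equations.

The factors are asymptotic, and we give no explicit bound on the number of steps before the last restart. For operators that are not differentiable at the solution, we have not determined the optimal constant. In infinite dimensions, Theorems 3.2 and 5.1 place it between $2\phi^{-5/2}$ and $4/(3\sqrt3)$.
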